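# ADMISSIBLE UNBIASED PREDICTION FOR TRANSFORMED GAUSSIAN AND LOG-GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A transformed value $\varphi(Y)$ of a Gaussian process with known covariance and unknown drift is commonly predicted by back-transforming the kriging predictor, with an exact correction for bias. Suppose $\varphi$ is asymptotically convex or concave in each tail. We show that, outside two explicit exceptional classes of designs, this predictor is admissible among unbiased predictors under squared error if and only if $\varphi$ is a polynomial of degree at most two. For log-Gaussian processes we give a closed form unbiased improvement that is admissible among unbiased predictors. No unbiased predictor can improve on lognormal kriging by more than the factor $\exp(\mathrm{Var}\,Y)$, and our predictor shows that this factor is sharp.

## 1. INTRODUCTION

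Let $Z$ be a Gaussian process whose covariance is known and whose mean is an unknown linear combination of $p$ known functions. We observe $X=(Z(t_1),\ldots,Z(t_n))$ and wish to predict
$$W=\varphi(Y),\qquad Y=Z(t_0),$$
for a known function $\varphi$. The customary unbiased predictor is $q_0=\psi(P)$, where $P$ is the universal kriging predictor of $Y$ and $\psi$ is chosen to remove the bias. For $\varphi=\exp$ this is lognormal kriging (Dowd, 1982; Cressie, 1991). For general $\varphi$, notably the indicator that a threshold is exceeded, it is the construction behind ordinary multigaussian kriging (Emery, 2005).

Cox (2004) proved that $q_0$ has the smallest mean squared prediction error of all unbiased predictors when $\varphi$ is the identity. For $\varphi=\exp$ he obtained the same conclusion after inserting a data dependent weight in the loss. We ask how much of this optimality holds for nonlinear $\varphi$ without a weight.

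Very little of it does, even if "best" is weakened to "admissible." Call the design *exceptional* if $P$ is just the estimated mean of $Y$, or if the regression of $Y$ on $P$ has slope exactly one. Take any other design, and any $\varphi$ that is asymptotically convex or concave in each tail and for which $q_0$ exists. Theorem 3.1 shows that another unbiased predictor beats $q_0$ at every parameter value, unless $\varphi$ is a polynomial of degree at most two. Thus the square root transformation is an isolated exception, and among monotone $\varphi$ with such tails only the affine ones survive.

For $\varphi=\exp$ the improvement is explicit, and Theorem 4.1 gives the largest gain that unbiased prediction permits. Lognormal kriging can be beaten by at most the factor $1+\mathrm{CV}^2$, where CV is the coefficient of variation of $W$. In suitable models one predictor comes arbitrarily close to this factor at all parameter values at once.

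The closest earlier result we know is that of De Oliveira (2006). He improves on lognormal kriging with constant mean by changing its multiplicative constant, which gives up unbiasedness. Yatracos (1992) and Nayak (2000) study the existence of uniformly best unbiased predictors, but nonexistence of a best predictor does not decide whether a given one is admissible. Bevilacqua and Araya (2026) treat the different question of fixed-domain asymptotic optimality of kriging for non-Gaussian fields.

Brown (1990) and Spiess (2017) improve on least squares by multiplying a shrinkage correction by an ancillary statistic with mean zero, which introduces no bias. They use random regressors and at least three nuisance coefficients. We use the same device, but our design is fixed, the kriging residual is the ancillary, and one unknown mean is enough.

Section 2 fixes the notation. Section 3 treats general transformations, and Section 4 the log-Gaussian case.

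## 2. MATHEMATICAL FRAMEWORK

We use the model of Cox (2004), with the known scale absorbed in the covariance. Thus $(X,Y)$ is normal, with
$$E_\beta X=\xi\beta,\qquad E_\beta Y=\eta\beta,\qquad \beta\in\mathbb R^p,$$
and known covariance blocks $K_{XX},K_{YX},K_{YY}$. We assume that $\xi$ has rank $p$, that $\eta\ne0$, and that $K_{XX}$ is nonsingular. Put
$$V=(\xi^TK_{XX}^{-1}\xi)^{-1},\quad \hat\beta=V\xi^TK_{XX}^{-1}X,\quad A=K_{YX}K_{XX}^{-1},\quad b=\eta-A\xi,$$
$$R=X-\xi\hat\beta,\quad U=AR,\quad B=b(\hat\beta-\beta),\quad \varepsilon=Y-E_\beta[Y|X].$$
The variables $\hat\beta\sim N(\beta,V)$, $R$ and $\varepsilon$ are independent, and the laws of the last two are free of $\beta$. The kriging predictor and its target are
$$P=\eta\hat\beta+U,\qquad Y=P-B+\varepsilon.$$

We need the constants
$$x=\eta V\eta^T,\quad c=\eta Vb^T,\quad d=bVb^T,\quad u=\mathrm{Var}\,U,\quad \tau=\mathrm{Var}\,\varepsilon,$$
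the kriging variance $\omega=d+\tau$, and $k=\mathrm{Var}\,Y$, assumed positive. They satisfy $u\le k$ and
$$x+u+\omega=k+2c. \tag{2.1}$$
Since $c=\mathrm{Cov}[P,P-Y]$, the exceptional designs are those with $u=0$ or $c=0$. In ordinary kriging $c$ is, up to sign, the Lagrange multiplier of the kriging equations, and it vanishes only if the entries of $A$ sum to one.

Write $N_s$ for convolution with the $N(0,s)$ law. Our standing assumption is that $W=\varphi(Y)$ and $q_0=\psi(P)$ have finite second moments and equal means for every $\beta$. The common mean is $\mu(\eta\beta)$, where
$$\mu=N_k\varphi=N_{x+u}\psi. \tag{2.2}$$
By completeness of the normal location family, $\mu$ determines $\varphi$ and $\psi$ almost everywhere, and we identify functions that agree almost everywhere. If $\mathrm{Var}\,P\le k$, then $\psi=N_{k-x-u}\varphi$ serves whenever $W$ has finite second moments. For polynomials and exponentials, $\psi$ exists for every design.

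Let $MSPE_\beta[q]=E_\beta(q(X)-W)^2$. A predictor is *unbiased* if $E_\beta q=E_\beta W$ for all $\beta$. An unbiased predictor is called *admissible* if no unbiased predictor has MSPE at most as large for all $\beta$ and smaller for some $\beta$.

The statistic $\hat\beta$ is complete and sufficient (Cox, 2004, Lemma 3.2). So if $q$ is unbiased and $r$ is integrable for all $\beta$, then $q+r$ is unbiased exactly when
$$E[r|\hat\beta]=0. \tag{2.3}$$
Put $m_\beta=E_\beta[W|X]=(N_\tau\varphi)(P-B)$. For square integrable $q$ and $r$,
$$MSPE_\beta[q+r]-MSPE_\beta[q]=E_\beta r^2+2E_\beta[r(q-m_\beta)]. \tag{2.4}$$
Under (2.3), any square integrable function of $\hat\beta$, which may depend on $\beta$, can be dropped from $q-m_\beta$ in this formula.

Our tail condition is the following.

**(T)** As $y\to+\infty$, $\varphi(y)$ differs by $o(1)$ from a function that is convex or concave on a half-line. The same holds as $y\to-\infty$, possibly with the other type of curvature.

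This covers polynomials, exponentials, the functions $(1+\lambda y)_+^{1/\lambda}$ with $\lambda>0$, and all bounded monotone functions.

## 3. ADMISSIBILITY FOR TRANSFORMED GAUSSIAN PROCESSES

We prove the main theorem from three lemmas, which are stated and proved after it.

**Theorem 3.1.** *(a) If $u=0$, or $c=0$, or $\varphi$ is a polynomial of degree at most two, then $q_0$ is admissible.*

*(b) Suppose that $u>0$, that $c\neq0$, and that $\varphi$ satisfies (T) and is not such a polynomial. Then some unbiased $q$ has $MSPE_\beta[q]<MSPE_\beta[q_0]$ for every $\beta$.*

**Proof of (a).** If $u=0$, then $q_0-m_\beta$ is a function of $\hat\beta$. If $b=0$, then $m_\beta$ is an unbiased function of $P$, so it equals $q_0$. In both cases (2.4) shows that $q_0$ is best unbiased.

We may therefore assume $d>0$. Restrict $\beta$ to the line $\beta=sv$, $s\in\mathbb R$, where $v=Vb^T$. The data are equivalent to
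$$S=b\hat\beta/d\sim N(s,1/d),\qquad Q=(\hat\beta-vS,\ R). \tag{3.1}$$
Here $Q$ is independent of $S$, its law is free of $s$, and $B=d(S-s)$.

Suppose $\varphi(y)=\alpha_0+\alpha_1y+\alpha_2y^2$. Both $\psi$ and $N_\tau\varphi$ differ from $\varphi$ by constants. Hence $q_0-m_\beta$ equals $H=2\alpha_2UB$ plus a function of $\hat\beta$.

Suppose instead that $c=\eta v=0$. Then $P$ is a function of $Q$, and $Y-P\sim N(0,\omega)$ is independent of $P$. Hence $\psi=N_\omega\varphi$, and $q_0-m_\beta$ equals
$$H=(N_\omega\varphi)(P)-(N_\tau\varphi)(P-B).$$

In either case $H$ is a function of $(Q,S-s)$ with $E[H|Q]=0$. By (2.4) and Lemma 3.2, an unbiased predictor that is no worse than $q_0$ on this line equals $q_0$ almost everywhere.

**Proof of (b).** If $q_0+r$ dominates $q_0$, then by strict convexity $q_0+r/2$ is strictly better than $q_0$ at every $\beta$. So we assume that $q_0$ is admissible and seek a contradiction. Note that $c\neq0$ implies $\omega\ge d>0$.

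*Step 1: a convolution identity.* Let $\zeta$ be a smooth probability density with compact support, and put
$$g=\varphi*\zeta',\qquad \gamma=\psi*\zeta',\qquad \bar g=\mu*\zeta'=N_kg=N_{x+u}\gamma .$$
By (T), in each tail $g$ is a monotone function plus $o(1)$. It therefore has limits in $[-\infty,\infty]$ at both ends.

If both tails of $\varphi$ are convex, then $g'$ is bounded below. If the right tail is convex and the left concave, then $g$ is bounded below. Changing the sign of $\varphi$ if necessary, we assume that one of these holds.

For a prior $\pi$ supported on finitely many points $\beta_i$, let $\pi(i|a)$ be the posterior probabilities given $\hat\beta=a$. On $\{\hat\beta=a,\ P=y\}$, the posterior mean of $W$ is
$$m_\pi(a,y)=\int\varphi(y+z)\,\Lambda_\pi^a(dz),\qquad \Lambda_\pi^a=\sum_i\pi(i|a)\,N\big(b(\beta_i-a),\tau\big).$$
For a probability measure $\Lambda$ with all exponential moments, define $T_s\Lambda$ by normalizing $e^{sz}\Lambda(dz)$ and then translating by $-s\omega$. With $v=Vb^T$ we have $\pi(i|a+sv)\propto e^{sb\beta_i}\pi(i|a)$ and $bv=d$. Tilting a normal law of variance $\tau$ adds $s\tau$ to its mean. Consequently
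$$\Lambda_\pi^{a+sv}=T_s\Lambda_\pi^a. \tag{3.2}$$

Take the priors $\pi_j$ and functions $h_j$ of Lemma 3.3. Since $u>0$, the pair $(\hat\beta,P)$ has a positive continuous density. Along a subsequence, for almost every $a$,
$$m_{\pi_j}(a,\cdot)+h_j(a)\to\psi\quad\text{in }L^2_{\rm loc}(\mathbb R).$$
Convolution with $\zeta'$ removes $h_j(a)$. By Fubini's theorem and (3.2), we can fix $a$ so that the measures $\Lambda_j=\Lambda^a_{\pi_j}$ satisfy, for almost every $s$,
$$\int g(y+z)\,(T_s\Lambda_j)(dz)\to\gamma(y)\quad\text{for all }y.$$
If $\gamma$ is not constant, Lemma 3.4 now gives a real $\lambda$ such that
$$\gamma(y)=(N_\omega g)(y+\lambda)\quad\text{for all }y. \tag{3.3}$$

*Step 2: $\bar g'(y)=Ce^{\kappa y}$ for some real $C$ and $\kappa$.* This is trivial if $\gamma$ is constant, so assume (3.3).

If $g$ is bounded below, let $G$ be $g$ plus a constant. Otherwise let $G$ be $g(\cdot+h)-g$ plus a constant, where $h>0$ is arbitrary. In both cases we can choose the constant so that $G\ge0$. Perform the same operation on (3.3) and apply $N_{x+u}$. Tonelli's theorem and (2.1) give
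$$(N_{k+2c}G)(y+\lambda)=(N_kG)(y). \tag{3.4}$$
So the nonnegative continuous function $\bar G=N_kG$ satisfies
$$\bar G(y)=\int\bar G(y+z)\,\nu(dz),$$
where $\nu=N(\lambda,2c)$ if $c>0$, and $\nu=N(-\lambda,-2c)$ if $c<0$.

For a nondegenerate normal law $\nu$, the theorem of Deny (1960) says that every nonnegative continuous solution of this equation is a nonnegative combination of the real exponentials $e^{\kappa y}$ with $\int e^{\kappa z}\nu(dz)=1$. Here that condition reads $\kappa\lambda+c\kappa^2=0$. Thus
$$\bar G\in\mathcal E=\mathrm{span}\{1,e^{\kappa y}\},\qquad \kappa=-\lambda/c.$$

If $g$ is bounded below, then $\bar g\in\mathcal E$ and the claim follows. Otherwise all forward difference quotients of $\bar g$ lie in $\mathcal E$, so $\bar g'\in\mathcal E$. This proves the claim if $\lambda=0$. If $\lambda\ne0$, write $\bar g=\alpha_0+\alpha_1y+\alpha_2e^{\kappa y}$. By completeness, $g$ has the same form with the same $\alpha_1$. Then (3.4) holds for $g$ itself and gives $\alpha_1\lambda=0$. Hence $\alpha_1=0$, which proves the claim.

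*Step 3: conclusion.* For every $\zeta$, Step 2 shows that $f=\mu''*\zeta$ satisfies
$$f(y+y')f(0)=f(y)f(y')\quad\text{for all }y,y'.$$
Letting $\zeta$ shrink to the origin gives the same equation for $\mu''$. Hence $\mu''(y)=Ce^{\kappa y}$ for some real $C$ and $\kappa$. Since $\varphi$ is not a polynomial of degree at most two, (2.2) yields
$$\varphi(y)=\alpha_0+\alpha_1y+\alpha_2e^{\kappa y},\qquad \alpha_2\kappa\ne0 .$$

Apply Theorem 4.1(a), which is a direct calculation, to $(\kappa X,\kappa Y)$. It gives a correction $r$, satisfying (2.3), that strictly improves the standard predictor of $e^{\kappa Y}$. The affine part of $\varphi$ contributes only $\alpha_1B$, a function of $\hat\beta$, to $q_0-m_\beta$. By (2.4), $q_0+\alpha_2r$ strictly improves on $q_0$, a contradiction. ∎

The first lemma is a form of the method of Blyth (1951).

**Lemma 3.2.** *Let $S\sim N(s,1/d)$, and let $Q$ be independent of $S$ with law free of $s$. Let $H=H(Q,S-s)$ satisfy $EH^2<\infty$ and $E[H|Q]=0$. If $r=r(S,Q)$ is square integrable and $E_sr^2+2E_s[rH]\le0$ for every $s$, then $r=0$ almost surely.*

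**Proof.** By the Cauchy–Schwarz inequality, $E_sr^2\le4EH^2$. Give $s$ the prior $N(0,j)$ and take expectations under the joint law. Then $S$ and $S-s$ are jointly normal, are independent of $Q$, and have squared correlation $1/(1+jd)$.

Expand $H$ in Hermite polynomials of $S-s$ for fixed $Q$. There is no constant term, so $\bar H=E[H|S,Q]$ satisfies $E\bar H^2\le EH^2/(1+jd)$. The hypothesis gives $Er^2\le-2E[r\bar H]$, hence $Er^2\le4E\bar H^2$. Therefore
$$\int E_s[r^2]\,e^{-s^2/(2j)}\,ds\le\frac{4\sqrt{2\pi j}\;EH^2}{1+jd}\to0 .$$
Monotone convergence finishes the proof. ∎

The second lemma adapts the necessary condition of Stein (1955) to unbiased prediction.

**Lemma 3.3.** *If $q_0$ is admissible, there are finitely supported priors $\pi_j$ and functions $h_j$ such that $E_0\big(m_{\pi_j}+h_j(\hat\beta)-q_0\big)^2\to0$.*

**Proof.** Let $\mathcal R$ be the Hilbert space of statistics $r$ that satisfy (2.3) and $E_0r^2<\infty$. Put
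$$\Delta_\beta(r)=MSPE_\beta[q_0+r]-MSPE_\beta[q_0]\in(-\infty,\infty].$$
The laws of $X$ are mutually equivalent, so $\Delta_\beta$ is lower semicontinuous on $\mathcal R$ by Fatou's lemma. Being convex, it is also weakly lower semicontinuous.

Fix $\delta>0$ and put $\beta_0=0$. The set $\{\Delta_0\le-\delta\}$ is weakly compact, and by admissibility it misses $\bigcap_\beta\{\Delta_\beta\le0\}$. It therefore misses the intersection over finitely many points $\beta_1,\ldots,\beta_N$. So the origin is not in the nonempty convex set
$$\{(y_0,\ldots,y_N):\ y_0\ge\Delta_0(r)+\delta,\ \ y_i\ge\Delta_{\beta_i}(r)\ (i\ge1),\ \text{for some }r\in\mathcal R\}.$$
This set is closed under increasing any coordinate. Separation thus gives a probability vector $\pi=(\pi(0),\dots,\pi(N))$ with
$$\sum_i\pi(i)\Delta_{\beta_i}(r)\ge-\pi(0)\delta \tag{3.5}$$
whenever all the $\Delta_{\beta_i}(r)$ are finite.

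Let
$$r_\pi=m_\pi-q_0-E[m_\pi-q_0|\hat\beta],\qquad r=r_\pi1\{|\hat\beta|\le L\}.$$
Likelihood ratios are positive continuous functions of $\hat\beta$, so $r$ is square integrable for every $\beta$. The left side of (3.5) is then
$$E_\pi[r^2+2r(q_0-m_\pi)]=-E_\pi r^2.$$
Letting $L\to\infty$ gives $E_\pi r_\pi^2\le\pi(0)\delta$. If $\pi(0)>0$, this implies $E_0r_\pi^2\le\delta$. If $\pi(0)=0$, it implies $r_\pi=0$ almost surely. Now take $\delta=1/j$. ∎

The last lemma carries the main work. It prevents posterior mass from escaping to infinity, and then replaces an arbitrary limiting predictive law by a normal one.

**Lemma 3.4.** *Let $\omega>0$. Let $g$ be continuous, with limits in $[-\infty,\infty]$ at $\pm\infty$, and let $\gamma$ be continuously differentiable and not constant. Let $\Lambda_j$ be probability measures with all exponential moments. Suppose that, for all $y$ and all $s$ in a dense set $\mathcal S\subset\mathbb R$,*
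$$\int g(y+z)\,(T_s\Lambda_j)(dz)\to\gamma(y),$$
*the integrals converging absolutely. Then $\gamma=(N_\omega g)(\cdot+\lambda)$ for some real $\lambda$, and this integral also converges absolutely.*

**Proof.** Put $w_y(z)=1+|g(y+z)|$. We first show that
$$\lim_{L\to\infty}\sup_j\int_{|z|>L}w_y(z)e^{sz}\,\Lambda_j(dz)=0\quad\text{for all real }y,s. \tag{3.6}$$
For $s\in\mathcal S$, let $\Lambda_{j,s}$ and $\Gamma^y_{j,s}$ be the probability measures proportional to $e^{sz}\Lambda_j$ and $w_ye^{sz}\Lambda_j$, respectively. Use the hypothesis at $y+s\omega$ and divide by $\int w_y\,d\Lambda_{j,s}\ge1$. This gives
$$\int\frac{g(y+z)-\gamma(y+s\omega)}{w_y(z)}\,\Gamma^y_{j,s}(dz)\to0, \tag{3.7}$$
where the integrand is bounded in $z$.

Suppose the sequence $(\Gamma^y_{j,s})_j$ is not tight on the right. Along a subsequence it then puts mass at least $\epsilon>0$ on $(L_j,\infty)$, where $L_j\to\infty$. For $s'>s$ in $\mathcal S$ and any fixed $L$,
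$$\Gamma^y_{j,s'}(-\infty,L]\le\epsilon^{-1}e^{(s'-s)(L-L_j)}\to0 .$$
So the integrand of (3.7) at $s'$ must have limit zero at $+\infty$. If $g(+\infty)$ is infinite, that limit is $\pm1$. Otherwise it vanishes only if $\gamma(y+s'\omega)=g(+\infty)$. Failure of tightness on the right therefore has two consequences:

(i) $g(+\infty)$ is finite;

(ii) $\gamma$ is constant on $[y+s\omega,\infty)$.

The corresponding statements hold on the left.

Given $s\in\mathcal S$, choose $y$ with $\gamma'(y+s\omega)\ne0$. By (ii) and its counterpart on the left, $(\Gamma^y_{j,s})_j$ is tight. Then $\int w_y^{-1}d\Gamma^y_{j,s}$ is bounded away from zero, so $\Lambda_{j,s}\le C\,\Gamma^y_{j,s}$ with $C$ free of $j$. Thus $(\Lambda_{j,s})_j$ is tight.

Now let $y$ be arbitrary. In a tail where $g$ has a finite limit, the bound $\Gamma^y_{j,s}\le w_y\Lambda_{j,s}$ gives tightness of $(\Gamma^y_{j,s})_j$. In a tail where the limit is infinite, (i) gives it. It follows that
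$$\int w_y\,d\Lambda_{j,s}=\Big(\int w_y^{-1}d\Gamma^y_{j,s}\Big)^{-1}$$
is bounded in $j$. So is $\int e^{sz}d\Lambda_j$, which is at most $2e^{|s|L}$ once $\Lambda_{j,s}[-L,L]\ge1/2$. These facts prove (3.6) for $s\in\mathcal S$. For other $s$, use $e^{sz}\le e^{s_1z}+e^{s_2z}$ with $s_1<s<s_2$ and $s_1,s_2\in\mathcal S$.

Let $\mathcal C$ be the set of probability measures $\Lambda$ such that, for all real $y$ and $s$,
$$\int w_y(z)e^{sz}\Lambda(dz)<\infty,\qquad \int\{g(y+z)-\gamma(y+s\omega)\}e^{sz}\Lambda(dz)=0. \tag{3.8}$$
This set is convex. By (3.6), the sequence $(\Lambda_j)$ has a weak limit point. That point satisfies (3.8) for $s\in\mathcal S$, and for all $s$ by continuity. So $\mathcal C$ is nonempty.

The identity in (3.8) says that $\int g(y+z)(T_s\Lambda)(dz)=\gamma(y)$ for all $y$ and $s$. Every sequence in $\mathcal C$ thus satisfies the hypothesis of the lemma, and hence (3.6). It follows that $\mathcal C$ is weakly compact and that $T_1$ is continuous on it.

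Put $F_\Lambda(\rho)=e^{-\omega\rho^2/2}\int e^{\rho z}\Lambda(dz)$. The definition of $T_s$ gives
$$F_{T_s\Lambda}(\rho)=F_\Lambda(\rho+s)/F_\Lambda(s). \tag{3.9}$$
Hence $T_sT_{s'}=T_{s+s'}$, and each $T_s$ maps $\mathcal C$ into itself. By the Schauder–Tychonoff theorem, $T_1\Lambda=\Lambda$ for some $\Lambda\in\mathcal C$.

By (3.9), this fixed point has $F_\Lambda(\rho)=e^{\lambda\rho}\Pi(\rho)$, where $\lambda=\log F_\Lambda(1)$ and $\Pi$ is positive, continuous and of period one. Consider
$$\bar\Lambda=\int_0^1\Pi(s)\,T_s\Lambda\,ds\Big/\int_0^1\Pi(s)\,ds .$$
It is a weak limit of finite mixtures of members of $\mathcal C$, so it lies in $\mathcal C$. Periodicity and (3.9) give $F_{\bar\Lambda}(\rho)=e^{\lambda\rho}$, which means that $\bar\Lambda=N(\lambda,\omega)$. The assertion is (3.8) for $\bar\Lambda$ at $s=0$. ∎

A monotone polynomial of degree at most two is affine, so Theorem 3.1 has the following consequence.

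**Corollary 3.5.** *Let $u>0$ and $c\ne0$, and let $\varphi$ be monotone and satisfy (T). Then $q_0$ is admissible if and only if $\varphi$ is affine. In particular, whenever $q_0$ exists, it is inadmissible for every nonconstant bounded monotone $\varphi$.*

## 4. A SHARP BOUND FOR LOG-GAUSSIAN PROCESSES

Now let $W=e^Y$, and abbreviate $\mu=E_\beta W=\exp(\eta\beta+k/2)$. The lognormal kriging predictor and the minimum variance unbiased estimator of $\mu$ are
$$q_0=\exp\{P+(k-x-u)/2\},\qquad \hat\mu=E[q_0|\hat\beta]=\exp\{\eta\hat\beta+(k-x)/2\}.$$
The best constant multiple of $q_0$ is the biased predictor $e^{-c}q_0$; compare De Oliveira (2006). We apply that factor only to the part of $q_0$ that has mean zero:
$$q_*=\hat\mu+e^{-c}(q_0-\hat\mu). \tag{4.1}$$
If $c\ge0$, this is a convex combination of positive predictors. If $c<0$, it can take negative values.

**Theorem 4.1.** *(a) The predictor $q_*$ is unbiased, and for every $\beta$,*
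$$MSPE_\beta[q_0]-MSPE_\beta[q_*]=\mu^2e^x(e^u-1)(1-e^{-c})^2 .$$

*(b) The predictor $q_*$ is admissible. It is the unique unbiased predictor that minimizes $\sup_\beta MSPE_\beta[q]/\mu^2$.*

*(c) For every unbiased $q$ and every $\beta$,*
$$MSPE_\beta[q]\ge e^{-u}MSPE_\beta[q_0]\ge e^{-k}MSPE_\beta[q_0].$$

*(d) For each $k>0$ there are models with stationary covariance, $n=2$ and $p=1$, in which $MSPE_\beta[q_*]/MSPE_\beta[q_0]$ is free of $\beta$ and arbitrarily close to $e^{-k}$. With constant mean, the ratio can be made smaller than $2e^{-k}$.*

**Proof.** (a) The statistic $D=q_0-\hat\mu$ satisfies (2.3), so $q_*$ is unbiased. The variables $q_0$, $\hat\mu$ and $W$ are jointly lognormal with mean $\mu$. The expected product of any two is therefore $\mu^2$ times the exponential of the covariance of their logarithms. This gives
$$MSPE_\beta[q_0]=\mu^2(e^{x+u}-2e^{x+u-c}+e^k), \tag{4.2}$$
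$$E_\beta D^2=E_\beta[Dq_0]=\mu^2e^x(e^u-1),\qquad E_\beta[DW]=e^{-c}E_\beta D^2 .$$
Substituting $q_*=q_0-(1-e^{-c})D$ proves the formula.

(b) If $b=0$, then $q_*=q_0=m_\beta$, which is admissible. Suppose $b\neq0$. By (2.1), $q_*-m_\beta$ equals $e^PH$ plus a function of $\hat\beta$, where
$$H=e^{\tau/2}\big(e^{d/2-2c}-e^{-B}\big).$$
Take $\beta=sv$ as in (3.1), and let $\tilde E_s$ denote expectation after reweighting by $e^{2P}/E_\beta e^{2P}$. Under the new law, $\hat\beta\sim N(\beta+2V\eta^T,V)$ is still independent of $R$, and the law of $R$ is still free of $s$. So $\tilde S=S-2c/d\sim N(s,1/d)$ is independent of $Q$, whose law is free of $s$. Also $B=2c+d(\tilde S-s)$, which gives $\tilde E_s[H|Q]=0$.

For $r$ satisfying (2.3), put $\tilde r=e^{-P}r$. Then (2.4) becomes
$$MSPE_\beta[q_*+r]-MSPE_\beta[q_*]=E_\beta[e^{2P}]\,\big(\tilde E_s\tilde r^2+2\tilde E_s[\tilde rH]\big).$$
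Lemma 3.2 now shows that $q_*$ is admissible.

By (a) and (4.2), $MSPE_\beta[q_*]/\mu^2$ is constant. An unbiased predictor whose supremum is no larger is thus nowhere worse than $q_*$. By admissibility and strict convexity, it equals $q_*$.

(c) We can write $q_0-W=e^UJ$, where $J$ is a function of $(\hat\beta,\varepsilon)$ and so is independent of $U$. Thus $MSPE_\beta[q_0]=e^{2u}E_\beta J^2$. For any unbiased $q$, (2.3) and the independence of $\varepsilon$ and $X$ give
$$E_\beta[q-W|\hat\beta,\varepsilon]=E_\beta[q_0-W|\hat\beta,\varepsilon]=e^{u/2}J.$$
By Jensen's inequality, $MSPE_\beta[q]\ge e^uE_\beta J^2$. The second inequality holds because $u\le k$.

(d) Take the covariance $k\cos(t-t')$, the observation sites $\pm\delta$ with $0<\delta<\pi/2$, and the target site $\pi/2$. Let the single drift function equal $1$ at $\pm\delta$ and $\eta$ at $\pi/2$. Then
$$\hat\beta=\frac{Z(\delta)+Z(-\delta)}2,\qquad Y=\eta\beta+\frac{Z(\delta)-Z(-\delta)}{2\sin\delta}.$$
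Hence $A\xi=0$, $\tau=0$, $u=k$, and $x=c=d=\eta^2k\cos^2\delta$. By (a) and (4.2),
$$\frac{MSPE_\beta[q_*]}{MSPE_\beta[q_0]}=1-(1-e^{-x})(1-e^{-k}).$$
As $\eta\to\infty$ this tends to $e^{-k}$. For constant mean, $\eta=1$, it tends to $2e^{-k}-e^{-2k}$ as $\delta\to0$. ∎

For example, with constant mean and $k=3$, lognormal kriging can have more than ten times the MSPE of $q_*$. These models involve extrapolation. When $c$ is near zero, the gain in (a) is only of order $c^2$.

**Remark.** The proof of Theorem 3.1(b) does not exhibit the better predictor for general $\varphi$, as (4.1) does for the exponential. Condition (T) enters only through the existence of limits for $g$ and the one-sided bound on $g$ or $g'$. We do not know whether it can be removed.

## REFERENCES

Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.

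Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* 18, 471–493.

Cox, D. D. (2004). Best unbiased prediction for Gaussian and log-Gaussian processes. In *The First Erich L. Lehmann Symposium: Optimality*, IMS Lecture Notes–Monograph Series 44.

Cressie, N. (1991). *Statistics for Spatial Data*. Wiley, New York.

De Oliveira, V. (2006). On optimal point and block prediction in log-Gaussian random fields. *Scand. J. Statist.* 33, 523–540.

Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *Séminaire Brelot–Choquet–Deny, Théorie du potentiel* 4, exposé 5.

Dowd, P. A. (1982). Lognormal kriging: the general case. *Math. Geol.* 14, 475–499.

Emery, X. (2005). Simple and ordinary multigaussian kriging for estimating recoverable reserves. *Math. Geol.* 37, 295–319.

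Nayak, T. K. (2000). On best unbiased prediction and its relationships to unbiased estimation. *J. Statist. Plann. Inference* 84, 171–189.

Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.

Stein, C. (1955). A necessary and sufficient condition for admissibility. *Ann. Math. Statist.* 26, 518–522.

Yatracos, Y. G. (1992). On prediction and mean squared error. *Canad. J. Statist.* 20, 187–200.
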